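# Efficient Prediction of a New Unit's Treatment Effects under Bounded Multimodal Densities: A Sample Size Logarithmic in the Number of Modes

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficiency guarantees for prediction sets with multimodal outcomes usually rest on consistent density estimation. We show that this is unnecessary for the treatment effects of a new unit, none of whose outcomes is observed. We study possibly randomized prediction sets for a linear transform of $K$ potential outcomes, required to be conditionally valid under every dependence among them. We assume unconfoundedness and overlap. The conditional densities on $[0,1]$ are bounded by $M$, have at most $N$ modes, and are $\Lambda$-Lipschitz in $L_1$ as functions of $d$ covariates, with these bounds known. Fix $M\ge 4K$ and a small $\varepsilon$, and let $N$ be large. The sample size needed to come within $\varepsilon$ of the smallest expected volume has order $\Lambda^dN$ if the transform determines one of the potential outcomes, and order $\Lambda^d\log N$ otherwise. The second case includes every pairwise effect, every contrast, and the vector of all effects. A linear program built from empirical characteristic functions attains the logarithmic order. The proof uses an arithmetic removal lemma and gives a very large constant. We show that the constant cannot be polynomial in $M/\varepsilon$, and that the two-treatment case implies Roth's theorem on arithmetic progressions.

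## 1. Introduction

Choosing among several treatments for one person calls for a statement of uncertainty about that person's individual treatment effects (ITE). Conformal inference provides such statements with coverage guarantees [1]. A useful prediction set must also be small. When outcomes are multimodal, it should leave out the gaps between the modes.

For a single outcome, the smallest conditionally valid set is the highest predictive density (HPD) set [2, 3]. Ge, Li and Zhao [4] carried this benchmark to multivalued treatments. They predict a missing potential outcome by a weighted conformal HPD set and subtract the unit's observed outcome. They prove asymptotic efficiency when the conditional density is estimated uniformly consistently.

A treatment decision, however, is made before any of the unit's outcomes is observed. Efficient prediction at that stage faces two obstacles.

- **The dependence between potential outcomes is not identified.** Unless this dependence is restricted, as in [5], a set must cover under every coupling of the marginal laws. Population bounds and intervals of this kind are studied in [6, 7]. Without structure beyond unconfoundedness and overlap, valid sets are uninformative [8].

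- **Multimodal densities are expensive to learn.** Estimating a density with $N$ modes takes on the order of $N$ observations. Gao et al. [9] show that distribution-free volume optimality is impossible even for one observable outcome. Their positive result compares with unions of $k$ intervals and needs a sample that is large relative to $k$.

One would expect these obstacles to compound. We prove that the second largely disappears when the target is a treatment effect. Our contributions are as follows. They concern bounded densities on a bounded range, and the statistical results also assume continuity in the covariates.

- **A dichotomy for all linear targets.** At a fixed small accuracy and a fixed density bound $M\ge4K$, the sample complexity is linear in $N$ if the target determines a potential outcome, and logarithmic in $N$ otherwise (Theorem 3). Nearly optimal ITE sets can therefore be learned from exponentially fewer observations than a nearly optimal set for any one potential outcome.

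- **A procedure that needs no consistent density estimate.** A linear program gives randomized sets with finite-sample conditional coverage. With the other parameters fixed, they are asymptotically efficient whenever $\log N=o(n)$. If the propensity scores are known, a conformal step adds distribution-free marginal coverage (Theorem 2).

- **A structural explanation and its limit.** After a prediction set is enlarged slightly, its worst-case coverage is stable under uniformly small changes of the marginal characteristic functions (Theorem 1). The constant in the resulting sample size is necessarily superpolynomial in the density bound and the inverse accuracy taken together (Theorem 4).

The closest statistical precedent for this gain is the fast estimation of the density of a sum of *independent* variables [10, 11]. Arbitrary couplings do not smooth, so they need a different argument. Ours combines transport duality [12], used for causal inference in [13], with tools from additive combinatorics. Lemma 2 adapts Green's arithmetic removal lemma and its proof [14] to real linear maps; Shao [15] applies such removal to sumsets. The polynomial approximation in Lemma 3 follows an idea of Green and Tao [16]. The linear lower bound is a standard argument in the spirit of [9].

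Section 2 defines the model and the benchmark. Section 3 gives the procedure and the theorems, and Section 4 concludes. The proofs are in the Appendix.

## 2. Background

### 2.1 Potential Outcomes and Problem Formulation

We observe $n$ independent copies of $(X,T,Y)$. The covariate $X$ has support $\mathcal X\subseteq[0,1]^d$, the treatment $T$ lies in $\{1,\dots,K\}$, and the potential outcomes form a vector $\mathbf Y=(Y(1),\dots,Y(K))\in[0,1]^K$.

**Assumption 1** (Consistency): $Y=Y(T)$.

**Assumption 2** (Unconfoundedness): $Y(k)\perp\!\!\!\perp T\mid X$ for each $k$.

**Assumption 3** (Overlap): $e_k(X)=P(T=k\mid X)\ge e_0$ for each $k$, where $0<e_0\le1/K$.

**Assumption 4** (Bounded multimodal densities): For $x\in\mathcal X$, the conditional density $f_k(\cdot\mid x)$ of $Y(k)$ is at most $M$ and has at most $N$ modes. That is, $[0,1]$ splits into at most $N$ intervals on each of which the density is unimodal.

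**Assumption 5** (Continuity): $\|f_k(\cdot\mid x)-f_k(\cdot\mid x')\|_1\le\Lambda\|x-x'\|_\infty$ for $x,x'\in\mathcal X$.

The bounds $M\ge1$, $N\ge2$ and $\Lambda\ge1$ are known. The locations and shapes of the modes are not. Let $\mathcal M$ be the class of laws satisfying Assumptions 1–5.

The target is $L\mathbf Y$, where $L$ is a real $r\times K$ matrix of rank $r\ge1$. Write $\Omega=L[0,1]^K$ for its range and $|\cdot|$ for Lebesgue measure. We call $L$ **revealing** if there are $k$ and $\lambda\in\mathbb R^r$ with $\lambda^\top Ly=y_k$ for all $y$. Otherwise $L$ is **concealing**.

Every system of contrasts is concealing, because $L\mathbf 1=0$. Examples are $Y(a)-Y(t)$, a factorial interaction, and the vector $(Y(k)-Y(1))_{k\ge2}$. The target $Y(a)$, to which the construction in [4] reduces, is revealing.

A procedure returns a set $\hat C(x)\subseteq\mathbb R^r$ that depends measurably on the sample and on independent randomization. It is **valid** if
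$$
\mathbb P\{L\mathbf Y\in\hat C(x)\}\ge1-\alpha \tag{1}
$$
for every law in $\mathcal M$, every $x\in\mathcal X$, and every new vector $\mathbf Y$ with marginal densities $f_k(\cdot\mid x)$. Here $\alpha\in(0,1)$. By Assumption 2, (1) also gives coverage within each treatment group, without density ratio weights.

For densities $f=(f_1,\dots,f_K)$ and a Borel inclusion probability $\psi:\Omega\to[0,1]$, define
$$
R(\psi;f)=\sup_{\pi}\int\{1-\psi(Ly)\}\,d\pi(y),\qquad
V_\alpha(f)=\inf\Big\{\int_\Omega\psi:\ R(\psi;f)\le\alpha\Big\},
$$
where $\pi$ ranges over all couplings of $f_1,\dots,f_K$.

Taking $\psi(z)=\mathbb P\{z\in\hat C(x)\}$ shows that every valid procedure has $\mathbb E|\hat C(x)|\ge V_\alpha(f(\cdot\mid x))$. Thus $V_\alpha$ is the efficiency bound, even for an oracle that knows the marginals. For the target $Y(a)$, it is the length of the HPD set. The excess volume at a new covariate is
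$$
\mathcal E(\hat C)=\mathbb E\big[\,|\hat C(X_{\rm new})|-V_\alpha(f(\cdot\mid X_{\rm new}))\big].
$$
Let $n^*(\varepsilon)$ be the least $n$ for which some valid procedure has $\sup_{\mathcal M}\mathcal E\le\varepsilon$.

### 2.2 Covers and Transport Duality

A **cover** $(\psi,\phi)$ consists of Borel functions $\psi:\Omega\to[0,1]$ and $\phi_1,\dots,\phi_K:[0,1]\to[0,1]$ such that
$$
\psi(Ly)+\sum_k\phi_k(y_k)\ge1\quad\text{for all }y\in[0,1]^K. \tag{2}
$$
The trivial cover is $\psi=1$, $\phi=0$.

We use Kellerer's duality theorem [12]. For a bounded Borel function $w$ on a finite product of Polish spaces, the supremum of $\int w\,d\pi$ over couplings of marginals $\mu_k$ equals the infimum of $\sum_k\int\phi_k\,d\mu_k$ over integrable Borel functions with $\sum_k\phi_k(y_k)\ge w(y)$ everywhere.

If $0\le w\le1$, then $\sum_k\inf\phi_k\ge0$. We can therefore shift the $\phi_k$ by constants summing to zero to make them nonnegative, and then truncate them at one. This gives
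$$
R(\psi;f)=\inf\Big\{\sum_k\int\phi_kf_k:\ (\psi,\phi)\text{ is a cover}\Big\}. \tag{3}
$$
Equation (3) and mixing with the trivial cover show that $V_\alpha$ is continuous in $L_1$, so $\mathcal E$ is well defined.

## 3. Methodology and Theory

### 3.1 Prediction Sets from Empirical Characteristic Functions

Set
$$
\Delta_n=\Big(\frac{\Lambda^d\log N}{n}\Big)^{1/(d+4)},\qquad
\tau=\min\{\alpha/2,\Delta_n\},\qquad B=\lceil N/\tau^2\rceil .
$$
The procedure has four steps.

- **Step 1 (Localization):** Divide $[0,1]^d$ into $\lceil\Lambda/\tau\rceil^d$ equal cubes and the outcome range into $B$ equal bins. In the cube containing $x$, let $n_k$ be the number of units with treatment $k$, and let $\hat p_k\in\mathbb R^B$ be their empirical bin frequencies.

- **Step 2 (Confidence Polytopes):** Let $\chi$ range over the vectors $(\cos(2\pi lj/B^2))_{j\le B}$ and $(\sin(2\pi lj/B^2))_{j\le B}$, for $l=1,\dots,B^2$. Let $\mathcal P_k$ consist of the probability vectors $p$ with all $p_j\le M/B$ and
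$$
\max_\chi|\langle\chi,p-\hat p_k\rangle|\le\rho_k:=\tau+\sqrt{2\log(4KB^2/\tau)/n_k}. \tag{4}
$$
Omit (4) if $n_k=0$.

- **Step 3 (Optimization):** A *step cover* has each $\phi_k$ constant on the bins and $\psi$ constant on the cells of a grid of side $1/B$ in $\mathbb R^r$. Let $(\hat\psi,\hat\phi)$ minimize $\int_\Omega\psi$ over step covers with
$$
\sum_k\max_{p\in\mathcal P_k}\langle\phi_k,p\rangle\le\alpha-\tau. \tag{5}
$$
If some $\mathcal P_k$ is empty, use the trivial cover.

- **Step 4 (Prediction Set):** Draw $U$ uniformly from $(0,1)$ and return $\hat C(x)=\{z\in\Omega:\hat\psi(z\mid x)>U\}$.

For step covers, (2) is a list of $O(B^K)$ linear inequalities. After the maxima in (5) are dualized, Step 3 is a linear program. For fixed $L$, its size is polynomial in $N$ and $n$.

If the propensity scores are known, we can add a step of conformal risk control [17]. On a second sample of size $n$, compute
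$$
S_i=\frac{\hat\phi_{T_i}(Y_i\mid X_i)}{e_{T_i}(X_i)},\qquad
\hat\lambda=\min\Big\{1,\frac{\alpha(n+1)}{\sum_iS_i+1/e_0}\Big\}.
$$
Let $\hat C_{\rm cf}(x)$ equal $\hat C(x)$ with probability $\hat\lambda$, and $\Omega$ otherwise.

### 3.2 Stability of Worst-Case Coverage

Write $\mathcal Fu(\xi)=\int u(y)e^{-2\pi i\xi\cdot y}dy$ and $\|u\|_{\mathcal F}=\sup_\xi|\mathcal Fu(\xi)|$. When $\log N\ll n_k\ll N$, the polytope $\mathcal P_k$ is small in this norm, although it can contain densities that are far apart in $L_1$. The next theorem shows that protecting against all of them costs almost nothing.

**Theorem 1 (Fourier Stability).** *Let $L$ be concealing and $\varepsilon\in(0,1)$. There is $W<\infty$, depending only on $L$ and $\varepsilon$, with the following property. For every cover $(\psi,\phi)$ there is a cover $(\psi',\phi')$ with $\psi'=\max(\psi,1_E)$ for some set $E$ with $|E|\le\varepsilon$, such that*
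$$
\sum_k\int\phi_k'g_k\le\sum_k\int\phi_kf_k+M\varepsilon+W\max_k\|f_k-g_k\|_{\mathcal F} \tag{6}
$$
*for all $M\ge1$ and all Borel functions $f_k,g_k:[0,1]\to[0,M]$.*

The enlargement by $E$ cannot be dropped. Let the target be $Y(1)-Y(2)$, and let $\psi$ exclude only the point $0$. Take $f=(2\cdot1_A,\,2\cdot1_{A^c})$, where $A$ is a random half of many bins, and take $g$ uniform. Then $\|f_k-g_k\|_{\mathcal F}$ is small, but $R(\psi;f)=0$ and $R(\psi;g)=1$.

The theorem also applies to partial identification. Let $\mathcal I(f)$ be the set of laws of $L\mathbf Y$ over all couplings of $f$.

**Corollary 1 (Identified Effect Distributions).** *Let $L$ be concealing. For all $M,H\ge1$ and $\varepsilon>0$ there is $\delta>0$ with the following property. Suppose that $f_k,g_k$ are densities on $[0,1]$ bounded by $M$, with $\max_k\|f_k-g_k\|_{\mathcal F}\le\delta$. Then every law in $\mathcal I(g)$ with density at most $H$ is within total variation distance $\varepsilon$ of a law in $\mathcal I(f)$.*

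### 3.3 Validity and Efficiency

**Theorem 2 (Validity and Efficiency).**

(a) *Under Assumptions 1–5, $\hat C$ satisfies (1) for every $L$ and every $n$.*

(b) *If $L$ is concealing, then for every $\varepsilon>0$,*
$$
\sup_{\mathcal M}\mathcal E(\hat C)\le\varepsilon+C_\varepsilon\Delta_n,
$$
*where $C_\varepsilon$ depends only on $\varepsilon,L,M,d,\alpha,e_0$. In particular, with $L,M,d,\alpha,e_0$ fixed, the excess volume tends to zero uniformly whenever $\Lambda^d\log N=o(n)$.*

(c) *If the propensity scores are known, (a) and (b) also hold for $\hat C_{\rm cf}$. In addition, $\mathbb P\{L\mathbf Y_{\rm new}\in\hat C_{\rm cf}(X_{\rm new})\}\ge1-\alpha$ under Assumptions 1–3 alone.*

The procedure uses neither $\varepsilon$ nor the constant $W$.

### 3.4 Sample Complexity

Let $h$ be the density of $L\mathbf U$ for $\mathbf U$ uniform on $[0,1]^K$, and put $H_L=\|h\|_\infty<\infty$. The following is our main result.

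**Theorem 3 (Dichotomy).** *Fix $L,d,\alpha,e_0$, a bound $M\ge4K$, and $0<\varepsilon<(1-\alpha)/(4H_L)$. There are positive constants $c,C,N_0$ such that, for all $N\ge N_0$ and $\Lambda\ge1$,*
$$
\begin{aligned}
c\,\Lambda^d\log N\ \le\ n^*(\varepsilon)\ &\le\ C\,\Lambda^d\log N &&\text{if $L$ is concealing},\\
c\,\Lambda^dN\ \le\ n^*(\varepsilon)\ &\le\ C\,\Lambda^dN &&\text{if $L$ is revealing}.
\end{aligned}
$$
*The upper bounds hold for every fixed $M\ge1$ and $\varepsilon>0$.*

Each target is compared with its own oracle. The oracle for $Y(a)$ can exploit every gap in the density, and there are exponentially many patterns of gaps. The oracle for a contrast benefits, up to $\varepsilon$, only from structure visible in the characteristic functions. Only polynomially many frequencies need to be examined to find that structure.

The constant in the concealing case comes from a regularity argument and is very large. The next theorem shows that a large constant is inherent in the problem.

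**Theorem 4 (No Polynomial Constant).** *Let $K=2$ and $L=(1,-1)$. Suppose that $\{1,\dots,q\}$ contains $N$ integers with no three-term arithmetic progression, and put $M_0=8(q+1)/N$. If $M\ge M_0$ and $\varepsilon<(1-\alpha)/M_0$, then*
$$
n^*(\varepsilon)>(1-\alpha)N/2 .
$$

Behrend [18] constructed such sets with $q\le N\exp(C\sqrt{\log N})$. For these sets, $M$ and $1/\varepsilon$ can both be $N^{o(1)}$. Hence no bound of the form $n^*(\varepsilon)\le C(M/\varepsilon)^C\Lambda^d\log N$ holds. The construction is related to the use of Behrend sets in lower bounds for removal lemmas [19].

Theorems 3 and 4 together imply Roth's theorem [20], which says that progression-free subsets of $\{1,\dots,q\}$ have size $o(q)$. Otherwise $M_0$ would stay bounded along a sequence with $N\to\infty$, and the two bounds on $n^*$ would contradict each other.

## 4. Conclusion

Under bounded densities and continuity in the covariates, efficient prediction of a new unit's treatment effects does not require learning the outcome densities or their HPD sets. At fixed accuracy, a sample logarithmic in the number of modes suffices for any fixed system of contrasts, under arbitrary dependence between the potential outcomes.

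These results identify orders of growth and do not give practical sample sizes. The dependence on $M$ and $\varepsilon$ remains open between the superpolynomial lower bound and the regularity bound. Nonlinear targets and a growing number of treatments are further open cases.

## References

[1] L. Lei, E. J. Candès. Conformal inference of counterfactuals and individual treatment effects. *J. R. Stat. Soc. B* 83 (2021).

[2] J. Lei, L. Wasserman. Distribution-free prediction bands for non-parametric regression. *J. R. Stat. Soc. B* 76 (2014).

[3] R. Izbicki, G. Shimizu, R. B. Stern. CD-split and HPD-split: efficient conformal regions in high dimensions. *J. Mach. Learn. Res.* 23 (2022).

[4] L. Ge, G. Li, H. Zhao. Asymptotically efficient conformal inference for individual treatment effects under multivalued treatments. arXiv:2611.32182.

[5] J. Bodik, Y. Huang, B. Yu. Cross-world assumption and refining prediction intervals for individual treatment effects. arXiv:2507.12581.

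[6] Y. Fan, S. S. Park. Sharp bounds on the distribution of treatment effects and their statistical inference. *Econometric Theory* 26 (2010).

[7] Z. Zhang, T. S. Richardson. Individual treatment effect: prediction intervals and sharp bounds. arXiv:2506.07469.

[8] C. Tao, Z. Zhou, Y. Yang. Impossibility of distribution-free predictive inference for individual treatment effects. arXiv:2605.05051.

[9] C. Gao, L. Shan, V. Srinivas, A. Vijayaraghavan. Volume optimality in conformal prediction with structured prediction sets. *ICML* (2025).

[10] E. W. Frees. Estimating densities of functions of observations. *J. Amer. Statist. Assoc.* 89 (1994).

[11] A. Schick, W. Wefelmeyer. Root $n$ consistent density estimators for sums of independent random variables. *J. Nonparametr. Stat.* 16 (2004).

[12] H. G. Kellerer. Duality theorems for marginal problems. *Z. Wahrsch. Verw. Gebiete* 67 (1984).

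[13] W. Ji, L. Lei, A. Spector. Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.

[14] B. Green. A Szemerédi-type regularity lemma in abelian groups, with applications. *Geom. Funct. Anal.* 15 (2005).

[15] X. Shao. On an almost all version of the Balog–Szemerédi–Gowers theorem. *Discrete Analysis* (2019).

[16] B. Green, T. Tao. The primes contain arbitrarily long arithmetic progressions. *Ann. of Math.* 167 (2008).

[17] A. N. Angelopoulos, S. Bates, A. Fisch, L. Lei, T. Schuster. Conformal risk control. *ICLR* (2024).

[18] F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proc. Natl. Acad. Sci. USA* 32 (1946).

[19] J. Fox, Y. Zhao. Removal lemmas and approximate homomorphisms. *Combin. Probab. Comput.* 31 (2022).

[20] K. F. Roth. On certain sets of integers. *J. London Math. Soc.* 28 (1953).

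## Appendix: Proofs

We first prove four lemmas. In Lemmas 1–3, $L$ is concealing and has columns $\ell_1,\dots,\ell_K$. All sets are Borel. Functions on $[0,1]$ are extended by zero unless stated otherwise.

For a function $c$ on $\mathbb R$, let $\|c\|_A$ be the least total variation of a complex measure $\mu$ with $c(s)=\int e^{2\pi ist}d\mu(t)$ for all $s$. Convolution of measures and Fubini's theorem give
$$
\|1\|_A=1,\qquad\|cc'\|_A\le\|c\|_A\|c'\|_A,\qquad\Big|\int cu\Big|\le\|c\|_A\|u\|_{\mathcal F}. \tag{7}
$$
Let $\mathcal U$ be the class of Borel functions $u:\mathbb R\to[0,1]$ with $\int u\le1$. For $D\subseteq\Omega$ and $u_1,\dots,u_K\in\mathcal U$, put
$$
\Gamma(D;u)=\int_{\mathbb R^K}1_D(Ly)\prod_ju_j(y_j)\,dy .
$$

**Lemma 1.** *There is $C_L<\infty$ such that, for all $k$, $D\subseteq\Omega$ and $u_j\in\mathcal U$, the function*
$$
c(s)=\int1_D\Big(s\ell_k+\sum_{j\ne k}y_j\ell_j\Big)\prod_{j\ne k}u_j(y_j)\,dy_j
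$$
*has $\|c\|_A\le C_L$. Consequently, for $u_j,u_j'\in\mathcal U$,*
$$
|\Gamma(D;u)-\Gamma(D;u')|\le C_L\sum_k\|u_k-u_k'\|_{\mathcal F}.
$$

**Proof.** The columns other than $\ell_k$ span $\mathbb R^r$. Otherwise a nonzero $\lambda$ orthogonal to them would make $\lambda^\top Ly$ a nonzero multiple of $y_k$. Hence the image of the measure $\prod_{j\ne k}u_j(y_j)dy_j$ under $\sum_{j\ne k}y_j\ell_j$ has a density $v$, and
$$
\mathcal Fv(\xi)=\prod_{j\ne k}\mathcal Fu_j(\ell_j\cdot\xi).
$$
Choose $r$ independent columns among these, forming a matrix $L_0$, and bound the remaining factors by one. A change of variables and Plancherel's theorem give $\|v\|_2\le|\det L_0|^{-1/2}$. For every $s$,
$$
c(s)=\int1_D(z+s\ell_k)v(z)\,dz=\int e^{2\pi is\ell_k\cdot\xi}\,\mathcal F1_D(\xi)\,\overline{\mathcal Fv(\xi)}\,d\xi .
$$
Thus $\|c\|_A\le|\Omega|^{1/2}\|v\|_2$. The second claim follows from (7) by replacing one factor at a time. $\square$

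**Lemma 2 (Removal).** *For each $\varepsilon\in(0,1)$ there is $\eta=\eta(L,\varepsilon)>0$ with the following property. Suppose that $A_k\subseteq[0,1]$, $D\subseteq\Omega$ and $\Gamma(D;1_{A_1},\dots,1_{A_K})\le\eta$. Then one can delete measure at most $\varepsilon$ from each of these sets so that no $y\in\prod_kA_k'$ has $Ly\in D'$, where $A_k'$ and $D'$ are the remaining sets.*

**Proof.** *Step 1: random shifts.* For $\delta\in(0,1]$, let
$$
\Sigma(\delta)=\{\xi:\max_k|\mathcal F1_{A_k}(\xi)|\ge\delta\}.
$$
Each $\mathcal F1_{A_k}$ is $2\pi$-Lipschitz, so $\sum_k|\mathcal F1_{A_k}|^2\ge\delta^2/4$ within distance $\delta/(4\pi)$ of $\Sigma(\delta)$. This sum has integral at most $K$. A maximal $1$-separated subset $\xi_1,\dots,\xi_m$ of $\Sigma(\delta)$ therefore has $m\le8\pi K/\delta^3$.

Put $Q=\lceil4\pi/\delta\rceil$. Classify $s\in[0,1)$ by which of $Q$ equal subintervals contains $s$, and which contains the fractional part of each $\xi_js$. Some class has measure at least $1/b(\delta)$, where $b(\delta)=Q^{1+8\pi K/\delta^3}$.

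Let $\beta_\delta$ be the density of $\zeta=U-U'$, with $U,U'$ independent and uniform on that class. Every $\xi\in\Sigma(\delta)$ is within $1$ of some $\xi_j$, so $\xi\zeta$ is within $2/Q$ of an integer. Hence
$$
\beta_\delta\le b(\delta),\qquad|e^{2\pi i\xi\zeta}-1|\le\delta\quad\text{for all }\xi\in\Sigma(\delta). \tag{8}
$$

*Step 2: a density estimate.* Let $U,U'$ be independent and identically distributed in a compact convex set $S$, and let $A\subseteq S$. For $\gamma>0$, put $A^-=\{z\in A:\mathbb P(z+U-U'\in A)<\gamma\}$. By Cauchy–Schwarz,
$$
\gamma|A^-|\ge\int_{A^-}\mathbb P(z+U-U'\in A^-)\,dz=\int\{\mathbb E1_{A^-}(z-U)\}^2dz\ge\frac{|A^-|^2}{|2S|}.
$$
Therefore
$$
|A^-|\le\gamma|2S|. \tag{9}
$$

*Step 3: choice of scale.* Put $\gamma=\varepsilon/(3+2^r|\Omega|)$ and $\rho=\gamma^2/\sqrt{72K}$. Starting from $\delta_0=\rho$, define
$$
\eta_j=\tfrac12(\gamma/2)^{K+1}b(\delta_j)^{-K},
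$$
and choose $\delta_{j+1}\in(0,\delta_j]$ with
$$
\delta_{j+1}^2b(\delta_j)\le\rho^2,\qquad2KC_L\delta_{j+1}<\eta_j .
$$
These numbers do not depend on the sets. Let $\eta=\min\{\eta_j:j\le2K/\rho^2\}$.

The sets $\Sigma(\delta_{j+2})\setminus\Sigma(\delta_j)$ are disjoint for even $j$. So for some $j\le2K/\rho^2$, the integral of $\sum_k|\mathcal F1_{A_k}|^2$ over this set is at most $\rho^2$. Fix that $j$ and put $g_k=1_{A_k}*\beta_{\delta_{j+1}}\in\mathcal U$. Treating frequencies inside and outside $\Sigma(\delta_{j+1})$ separately gives
$$
\|1_{A_k}-g_k\|_{\mathcal F}\le2\delta_{j+1}. \tag{10}
$$

Let $\boldsymbol\zeta=(\zeta_1,\dots,\zeta_K)$ have independent coordinates with density $\beta_{\delta_j}$. Apply Plancherel's theorem and split the frequencies into $\Sigma(\delta_j)$, the set $\Sigma(\delta_{j+2})\setminus\Sigma(\delta_j)$, and the rest. By (8), almost surely,
$$
\|g_k(\cdot+\zeta_k)-g_k\|_2^2\le\delta_j^2+4\rho^2+4\delta_{j+2}^2b(\delta_{j+1})\le9\rho^2. \tag{11}
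$$

*Step 4: deletion.* Define
$$
\begin{aligned}
A_k'&=\{s\in A_k:\ g_k(s)\ge\gamma,\ \ \mathbb P(g_k(s+\zeta_k)<\gamma/2)\le\gamma/(2K)\},\\
D'&=\{z\in D:\ \mathbb P(z+L\boldsymbol\zeta\in D)\ge\gamma\}.
\end{aligned}
$$
The first condition on $s$ deletes measure at most $2\gamma$, by (9). The second deletes at most a further $72K\rho^2/\gamma^3=\gamma$, by (11) and Markov's inequality. Also, (9) with $S=\Omega$ gives $|D\setminus D'|\le2^r|\Omega|\gamma$. Each set thus loses measure at most $\varepsilon$.

Suppose that $y\in\prod_kA_k'$ and $Ly\in D'$. With probability at least $\gamma/2$, we have both $L(y+\boldsymbol\zeta)\in D$ and $g_k(y_k+\zeta_k)\ge\gamma/2$ for all $k$. The density of $\boldsymbol\zeta$ is at most $b(\delta_j)^K$, so $\Gamma(D;g)\ge2\eta_j$. Lemma 1 and (10) then give $\Gamma(D;1_{A_1},\dots,1_{A_K})>\eta_j\ge\eta$, a contradiction. $\square$

**Lemma 3.** *For each $\varepsilon\in(0,1)$ there is $W_0=W_0(L,\varepsilon)$ with the following property. For every cover $(\psi,\phi)$ and every $k$, there are sets $E_0\subseteq\Omega$ and $E_1,\dots,E_K\subseteq[0,1]$ of measure at most $\varepsilon$, a Borel function $\phi^\circ:[0,1]\to[0,1]$, and a real function $w$ on $\mathbb R$, such that:*

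1. *$\|w\|_A\le W_0$, and $\phi^\circ\le w\le\phi_k+\varepsilon$ on $[0,1]$;*
2. *replacing $\phi_k$ by $\phi^\circ$, and then raising $\psi$ to one on $E_0$ and the $j$th function to one on $E_j$ for every $j$, gives a cover.*

**Proof.** Put $Q=\lceil2K/\varepsilon\rceil$. A *type* is a tuple $t=(t_0,(t_j)_{j\ne k})\in\{0,\dots,Q\}^K$. Define
$$
D_t=\{\lfloor Q\psi\rfloor=t_0\},\qquad A_{t,j}=\{\lfloor Q\phi_j\rfloor=t_j\}\ \ (j\ne k),\qquad
v_t=\Big(1-\frac{t_0+\sum_{j\ne k}t_j}{Q}\Big)_+ .
$$
Let $c_t:\mathbb R\to[0,1]$ be the function in Lemma 1 for $D_t$ and the indicators of the $A_{t,j}$. With $\eta=\eta(L,\varepsilon/(Q+1)^K)$ from Lemma 2, set
$$
\phi^\circ(s)=\max_t\,v_t\min\{1,c_t(s)/\eta\}.
$$

If $s\in[0,1]$ and $c_t(s)>0$, then some $y$ has $y_k=s$, $Ly\in D_t$ and $y_j\in A_{t,j}$ for all $j\ne k$. Inequality (2) at this $y$ gives $\phi_k(s)\ge v_t-K/Q$. Thus $\phi^\circ\le\phi_k+\varepsilon/2$.

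We can write $\phi^\circ=\Phi((c_t)_t)$, where $\Phi$ is a continuous function on a unit cube that depends only on $L$ and $\varepsilon$. By the Weierstrass theorem, there is a polynomial $\Pi$ with $\Phi\le\Pi\le\Phi+\varepsilon/2$ on that cube. Put $w=\Pi((c_t)_t)$. Lemma 1 and (7) bound $\|w\|_A$ in terms of $\Pi$ and $C_L$. This proves the first claim.

Now let $A_{t,k}=\{s\in[0,1]:c_t(s)<\eta\}$. Then
$$
\Gamma(D_t;1_{A_{t,1}},\dots,1_{A_{t,K}})=\int_{A_{t,k}}c_t\le\eta .
$$
Apply Lemma 2 to each type, and let $E_0,\dots,E_K$ be the unions over types of the deleted sets. Each has measure at most $\varepsilon$.

The cover inequality is immediate if $Ly\in E_0$ or some $y_j\in E_j$. For any other $y$, let $t$ be the type with $Ly\in D_t$ and $y_j\in A_{t,j}$ for $j\ne k$. Lemma 2 forces $y_k\notin A_{t,k}$. Hence
$$
\phi^\circ(y_k)\ge v_t\ge1-\psi(Ly)-\sum_{j\ne k}\phi_j(y_j).\qquad\square
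$$

**Lemma 4.** *Let $L$ be arbitrary and $\hat C$ valid. Suppose that each $f_k(\cdot\mid x)$ vanishes outside $A_k$, and that $Z\subseteq\Omega$ is disjoint from $L(\prod_kA_k)$. Then*
$$
\mathbb E|\hat C(x)|-V_\alpha(f(\cdot\mid x))\ge\mathbb E|\hat C(x)\cap Z| .
$$

**Proof.** Under every coupling, $L\mathbf Y\in\Omega\setminus Z$ almost surely. So $z\mapsto\mathbb P\{z\in\hat C(x)\}1_{\Omega\setminus Z}(z)$ is feasible in the definition of $V_\alpha$. $\square$

### Proof of Theorem 1

Apply Lemma 3 with $\varepsilon'=\varepsilon/\{K(K+1)\}$ for $k=1,\dots,K$ in turn, each time to the cover produced by the previous step. In the final cover $(\psi',\phi')$, the function $\psi$ has been raised to one on a set of measure at most $K\varepsilon'\le\varepsilon$.

Let $w_k$ be the function obtained at step $k$. Let $E_k'$ be the set on which the $k$th function was raised before step $k$, and $E_k''$ the set on which it was raised at or after that step. Then $|E_k'|+|E_k''|\le K\varepsilon'$, and
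$$
\phi_k'\le w_k+1_{E_k''},\qquad w_k\le\phi_k+1_{E_k'}+\varepsilon' .
$$
By (7),
$$
\int\phi_k'g_k\le\int\phi_kf_k+M(K+1)\varepsilon'+W_0\|f_k-g_k\|_{\mathcal F}.
$$
Summing over $k$ gives (6) with $W=KW_0$. $\square$

### Proof of Corollary 1

Let $\nu\in\mathcal I(g)$ have density at most $H$, and let $\psi:\Omega\to[0,1]$ be continuous. Choose a cover within $\varepsilon_1$ of the infimum in (3), and apply Theorem 1 with $\varepsilon_1$. Then
$$
\int(1-\psi)\,d\nu\le H\varepsilon_1+R(\psi';g)\le R(\psi;f)+(H+M+1)\varepsilon_1+W\delta .
$$
Choose $\varepsilon_1$, and then $\delta$, so that the last two terms sum to at most $\varepsilon$. This gives
$$
\sup_\psi\ \inf_{\mu\in\mathcal I(f)}\int\psi\,d(\mu-\nu)\le\varepsilon .
$$
The set $\mathcal I(f)$ is convex and weakly compact, and the integral is affine and continuous in each argument. The minimax theorem therefore allows the supremum and infimum to be exchanged. The supremum over $\psi$ is the total variation distance. $\square$

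### Proof of Theorem 2

Constants $C$ depend only on $L,M,d,\alpha,e_0$.

**(a)** Fix $x\in\mathcal X$. Write $f_k=f_k(\cdot\mid x)$, and let $p_k^*$ be its vector of bin probabilities. Let $\mathcal G_x$ be the event that $p_k^*\in\mathcal P_k$ for all $k$.

Condition on all $(X_i,T_i)$. By Assumptions 1, 2 and 5, the outcomes are independent and $\|\mathbb E\hat p_k-p_k^*\|_1\le\tau$ whenever $n_k>0$. Hoeffding's inequality and a union bound over the $2KB^2$ pairs $(k,\chi)$ give $\mathbb P(\mathcal G_x^c)\le\tau$.

On $\mathcal G_x$, (2) and (5) bound the miscoverage probability by $\alpha-\tau$ under every coupling. This proves (1).

**(b)** The excess volume is at most $|\Omega|$, so we may assume $\tau=\Delta_n$. Put $n_0=2\log(4KB^2/\tau)/\tau^2$. Suppose that $\mathcal G_x$ holds and all $n_k\ge n_0$, so that $\rho_k\le2\tau$. We construct a feasible step cover of small volume.

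*The polytopes are small in Fourier norm.* Let $g$ be the histogram density of some $p\in\mathcal P_k$, and let $\bar f_k$ be that of $p_k^*$. The function
$$
\theta\mapsto\sum_j(p_j-p^*_{k,j})e^{-2\pi ij\theta}
$$
has modulus at most $8\tau$ at multiples of $B^{-2}$ and is $4\pi B$-Lipschitz. Its modulus at $\xi/B$ bounds $|\mathcal F(g-\bar f_k)(\xi)|$. By Assumption 4, $f_k$ has total variation at most $2MN$ on $\mathbb R$, so $\|\bar f_k-f_k\|_1\le2MN/B$. Hence $\|g-f_k\|_{\mathcal F}\le C\tau$.

Put $\sigma=\tau/N$, let $\kappa$ be the uniform density on $[-\sigma,\sigma]$, and set $\tilde g=(g*\kappa)1_{[0,1]}\le M$. We have $\|f_k*\kappa-f_k\|_1\le2MN\sigma$, and $g*\kappa$ has mass at most $2M\sigma$ outside $[0,1]$. Therefore
$$
\|\tilde g-f_k\|_{\mathcal F}\le C\tau. \tag{12}
$$

*A stable cover.* Fix $\varepsilon_1\in(0,1)$. By (3), there is a cover with $\int\psi\le V_\alpha(f)+\varepsilon_1$ and $\sum_k\int\phi_kf_k\le\alpha+\varepsilon_1$. Let $(\psi',\phi')$ and $W$ be given by Theorem 1 with $\varepsilon_1$.

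Extend $\phi_k'$ by one outside $[0,1]$, and $\psi'$ by zero outside $\Omega$. Then (2) holds on all of $\mathbb R^K$. With $\boldsymbol\zeta$ uniform on $[-\sigma,\sigma]^K$, define
$$
\psi''(z)=\mathbb E\psi'(z+L\boldsymbol\zeta),\qquad\phi_k''(s)=\mathbb E\phi_k'(s+\zeta_k).
$$
Averaging (2) shows that this is a cover. It satisfies
$$
\int_\Omega\psi''\le\int_\Omega\psi',\qquad\int\phi_k''g\le\int_0^1\phi_k'\tilde g+2M\sigma .
$$

*Rounding.* Shifting $\boldsymbol\zeta$ by a vector $v$ changes its law by at most $\|v\|_1/(2\sigma)$ in total variation. Since $L$ has a right inverse, $\psi''$ and the $\phi_k''$ are all $C/\sigma$-Lipschitz. Replace each function by its supremum on each cell or bin. This raises it by at most $C/(\sigma B)\le C\tau$ and gives a step cover.

The volume of this step cover is at most $V_\alpha(f)+2\varepsilon_1+C\tau$. By (6) and (12), the left side of (5) is at most $\alpha+s$, where
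$$
s=(M+1)\varepsilon_1+C(W+1)\tau .
$$
Mix it with the trivial cover, giving the latter weight $(s+\tau)/(\alpha+s)$. The mixture satisfies (5). Consequently,
$$
\int_\Omega\hat\psi\le V_\alpha(f)+C\varepsilon_1+C(W+1)\tau. \tag{13}
$$

*Averaging over the covariate.* For a cube of probability $a>0$, the count $n_k$ is binomial with success probability at least $e_0a$. Hence $\mathbb E(1+n_k)^{-1}\le1/(ne_0a)$. Markov's inequality and a sum over cubes show that, at $x=X_{\rm new}$,
$$
\mathbb P(\min_kn_k<n_0)\le\frac{K(1+n_0)\lceil\Lambda/\tau\rceil^d}{e_0n}. \tag{14}
$$
By the choice of $\tau$, this is at most $C\tau^2\log(N/\tau)/\log N\le C\tau$.

On the exceptional events the volume is at most $|\Omega|$. Thus $\mathcal E(\hat C)\le C\varepsilon_1+C(W+1)\tau$. Choose $\varepsilon_1$ with $C\varepsilon_1\le\varepsilon$.

**(c)** Condition on the first sample, and define $S_{\rm new}\le1/e_0$ for the new unit in the same way as the $S_i$. By Assumptions 1 and 2,
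$$
\mu:=\mathbb ES_{\rm new}=\sum_k\mathbb E\hat\phi_k(Y_{\rm new}(k)\mid X_{\rm new}).
$$
By (2), the miscoverage probability is at most
$$
\mathbb E[\hat\lambda S_{\rm new}]\le\alpha(n+1)\,\mathbb E\frac{S_{\rm new}}{\sum_iS_i+S_{\rm new}}\le\alpha .
$$
The last step uses exchangeability, with $0/0=0$. This argument needs only Assumptions 1–3.

Since $\hat C_{\rm cf}\supseteq\hat C$, part (a) carries over. For part (b), work under Assumptions 1–5. The conditional mean of $S_{\rm new}$ given $X_{\rm new}=x$ is at most $\alpha$ on $\mathcal G_x$, and at most $K$ otherwise. Averaging over the first sample gives $\mathbb E(\mu-\alpha)_+\le K\tau$.

Let $\bar S=(\sum_iS_i+1/e_0)/(n+1)$. Then $\mathbb E|\bar S-\mu|\le Cn^{-1/2}$ and $1-\hat\lambda\le(\bar S-\alpha)_+/\alpha$. The expected volume therefore grows by at most $C(\tau+n^{-1/2})\le C\Delta_n$. $\square$

### Proof of Theorem 3

**Upper bounds.** For concealing $L$, apply Theorem 2(a) and Theorem 2(b) with $\varepsilon/2$.

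For revealing $L$, run the procedure with a fixed $\tau\le\alpha/2$, and replace (4) by
$$
\|p-\hat p_k\|_1\le\tau+(K/\tau)\sqrt{B/n_k}.
$$
Given all $(X_i,T_i)$, we have $\mathbb E\|\hat p_k-\mathbb E\hat p_k\|_1\le\sqrt{B/n_k}$. Markov's inequality gives $\mathbb P(\mathcal G_x^c)\le\tau$, so the procedure is valid.

Take $n_0=K^2B/\tau^4$. The argument for (12) now gives $\|\tilde g-f_k\|_1\le C\tau$. The proof of (13) therefore works with $(\psi',\phi')=(\psi,\phi)$ and $W=K$, without Theorem 1. By (14),
$$
\mathcal E\le C\varepsilon_1+C\tau+C\Lambda^dN/(n\tau^{d+6}).
$$
Choosing $\varepsilon_1$ and $\tau$ small proves $n^*(\varepsilon)\le C\Lambda^dN$.

**Design for the lower bounds.** Let $X$ be uniform on the grid of spacing $2/\Lambda$ in $[0,1]^d$, which has $G\ge(\Lambda/2)^d$ points. Assumption 5 then holds automatically. Let $T$ be uniform and independent of $(X,\mathbf Y)$.

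We draw the densities from a prior, independently at each grid point. Fix a valid procedure and a grid point $x$. By Lemma 4, it suffices to show that the prior average of $\mathbb E|\hat C(x)\cap Z|$ exceeds $\varepsilon$, for a set $Z$ that the target cannot reach.

**Lower bound for revealing $L$.** Let $\lambda^\top Ly=y_k$. Divide $[0,1]$ into $N$ equal intervals and choose the left or right half of each by a fair coin. Let $A$ be the union of the chosen halves. Take $f_k=2\cdot1_A$, and take the other densities uniform. The set $Z=\{z\in\Omega:\lambda^\top z\notin A\}$ is unreachable.

Let $O$ be the union of the intervals that contain no observed outcome with $(X_i,T_i)=(x,k)$. A new $Y(k)$ falls outside $O$ with probability at most $n/(GN)$. Under the independent coupling, $L\mathbf Y$ has density $2h(z)1\{\lambda^\top z\in A\}$. Averaging (1) over the prior gives
$$
1-\alpha\le\frac n{GN}+2\,\mathbb E\int_{\hat C(x)}h(z)\,1\{\lambda^\top z\in O\cap A\}\,dz .
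$$
Given the sample and the randomization, the coins for the intervals in $O$ are still fair. Replacing $O\cap A$ by $O\setminus A$ therefore leaves the expectation unchanged. Hence
$$
1-\alpha\le n/(GN)+2H_L\,\mathbb E|\hat C(x)\cap Z| .
$$
For $n\le(1-\alpha)GN/2$, the last expectation is at least $(1-\alpha)/(4H_L)>\varepsilon$.

**Lower bound for concealing $L$.** Let $(a_1,\dots,a_K)$ be the first row of $L$. Write $\|s\|_{\mathbb T}$ for the distance from $s$ to the nearest integer. Put $J=\lfloor c_0\sqrt N\rfloor$, and draw $p$ uniformly from the primes in $(J/2,J]$. By the prime number theorem, there are at least $cJ/\log J$ of them.

Let $f_{k,p}$ be the uniform density on
$$
\{y\in[0,1]:\|Jpa_ky\|_{\mathbb T}\le1/(4K)\}.
$$
This set is $[0,1]$ if $a_k=0$. Otherwise it has measure $1/(2K)+O(1/J)$ and consists of at most $|a_k|J^2+2$ intervals. Assumption 4 thus holds for small $c_0$ and large $N$. The set
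$$
Z_p=\{z\in\Omega:\|Jpz_1\|_{\mathbb T}>1/4\}
$$
is unreachable. Sections of $\Omega$ along the first coordinate are intervals, so $|Z_p|=|\Omega|/2+O(1/J)$. Put $w_p=|\Omega|1_{Z_p}/|Z_p|$.

Let $I$ be the $1$-periodic indicator of an arc. Its Fourier coefficients satisfy $|I_t|\le1/|t|$ for $t\ne0$. For distinct primes $p,p'\in(J/2,J]$,
$$
\int_0^1I(ps)I(p's)\,ds=\sum_{t\in\mathbb Z}I_{tp'}I_{-tp}=I_0^2+O(J^{-2}).
$$
The products $f_{k,p}f_{k,p'}$ and $w_pw_{p'}$ are restrictions of bounded functions of period $O(1/J)$, in $y$ and $z_1$ respectively. Averaging over whole periods gives
$$
\int f_{k,p}f_{k,p'}\le1+C/J,\qquad\frac1{|\Omega|}\int_\Omega w_pw_{p'}\le1+C/J .
$$
For $p=p'$, both quantities are at most $C$.

Fix the densities at the other grid points. Let $\mathbb Q_p$ be the joint law of the sample with parameter $p$ at $x$ and an independent point $z^*$ uniform on $Z_p$. Let $\mathbb Q_0$ be the corresponding law with uniform densities at $x$ and $z^*$ uniform on $\Omega$. For the average $\bar{\mathbb Q}$ of the $\mathbb Q_p$, the preceding bounds give
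$$
1+\chi^2(\bar{\mathbb Q},\mathbb Q_0)\le\Big(1+\frac CJ\Big)\Big(1+\frac C{JG}\Big)^n+\frac{C\log J}{J}\Big(1+\frac CG\Big)^n .
$$
If $n\le G\log J/(2C)$, the right side tends to one as $N\to\infty$, uniformly in $G$ and in the other densities. The total variation distance then tends to zero.

Validity under the uniform densities and the independent coupling gives $\mathbb E_0|\hat C(x)\cap\Omega|\ge(1-\alpha)/H_L$. Therefore
$$
\operatorname*{avg}_p\frac{\mathbb E_p|\hat C(x)\cap Z_p|}{|Z_p|}=\bar{\mathbb Q}\{z^*\in\hat C(x)\}\ge\frac{1-\alpha}{H_L|\Omega|}-o(1).
$$
The average of $\mathbb E_p|\hat C(x)\cap Z_p|$ is thus at least $(1-\alpha)/(2H_L)-o(1)$, which exceeds $\varepsilon$ for large $N$. Since $G\log J\ge c\Lambda^d\log N$, the lower bound follows. $\square$

### Proof of Theorem 4

Let $X$ be constant and let $T$ be an independent fair coin. Let $S\subseteq\{1,\dots,q\}$ be the progression-free set. Draw independent fair bits $(\theta_s)_{s\in S}$, and put
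$$
A=\bigcup_{s\in S}\frac{s+\theta_s/8+[0,1/8)}{q+1},\qquad f_1=M_01_A,\qquad f_2(y)=f_1(1-y).
$$
These densities satisfy Assumption 4. For $b\in\{0,1\}$, define
$$
Z_{s,b}=\frac{2s+b/4+[0,1/4)}{q+1}-1 .
$$

Under every coupling, $Y(1)-Y(2)+1\in A+A$. A sum of points from the blocks indexed by $s'$ and $s''$ lies in $(s'+s''+[0,1/2))/(q+1)$. It can produce an effect in $Z_{s,0}\cup Z_{s,1}$ only if $s'+s''=2s$, which forces $s'=s''=s$. The effect then lies in $Z_{s,\theta_s}$. Hence $Z=\bigcup_sZ_{s,1-\theta_s}$ is unreachable.

Under the coupling $Y(2)=1-Y(1)$, the effect has density $M_0/2$ on $\bigcup_sZ_{s,\theta_s}$. Each observation reveals one bit. Given the sample and the randomization, the other bits remain fair. For an unrevealed index $s$, the sets $Z_{s,\theta_s}$ and $Z_{s,1-\theta_s}$ therefore have the same conditional expected overlap with $\hat C$. Averaging (1) over the prior gives
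$$
1-\alpha\le\frac nN+\frac{M_0}2\,\mathbb E|\hat C\cap Z| .
$$
If $n\le(1-\alpha)N/2$, Lemma 4 shows that the excess volume is at least $(1-\alpha)/M_0>\varepsilon$ for some choice of the bits. $\square$
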